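\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FP}{\operatorname{FP}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tilG}{\widetilde{G}}
\newcommand{\hatG}{\widehat{G}}

\begin{document}

\noindent{\large\textbf{On collective domination: an exact graph criterion for parameter-independent node removal in generalized CTLNs}}\\
\noindent{\it Claude. Autonomous unpublished manuscript}

\section*{Abstract}
Curto proved that deleting a graphically dominated node does not change the fixed points of a generalized combinatorial threshold-linear network (gCTLN). This condition is sufficient but not necessary. Here we replace it by a weaker counting condition on the graph, called collective domination, which is both. Theorem 1 states that deleting a nonempty proper set of nodes preserves the fixed point supports for every choice of gCTLN parameters if and only if the set is collectively dominated. The same equivalence holds for excitatory-inhibitory networks (E-I TLNs). Theorem 2 gives an intermediate rule that still leads to a unique reduced graph, runs in polynomial time when in-degrees are bounded, and reduces some arbitrarily large domination-free graphs to a single node. Finally, we show that the exact criterion can require comparing multisets of size $n^{\Theta(n)}$ in a graph on $n$ nodes, and that deciding it is coNP-complete.

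\tableofcontents

\section{Introduction: definitions and overview of results}

Graphical domination compares the inputs to two nodes of a simple directed graph $G$ on $[n]=\{1,\dots,n\}$. Write
\[
N(i)=\{\ell \mid \ell\to i\},\qquad N[i]=N(i)\cup\{i\}.
\]
In this notation, $k$ \emph{graphically dominates} $j$ in the sense of \cite{CGM,Curto} exactly when $N[j]\subseteq N(k)$. A graph with no such pair is \emph{domination free}. In this paper we compare several nodes at a time.

\begin{definition}\label{def:pair}
Let $J$ and $K$ be nonempty multisets of nodes with $|J|=|K|$, and let $\sigma\subseteq[n]$. We say that $K$ \emph{dominates $J$ on $\sigma$} if, counting with multiplicity,
\begin{equation}\label{eq:count}
\#\{j\in J \mid i\in N[j]\}\;\le\;\#\{k\in K \mid i\in N(k)\}\qquad\text{for every } i\in\sigma .
\end{equation}
We write $J\subseteq A$ when every node occurring in $J$ belongs to the set $A$.
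\end{definition}

When $J$ and $K$ are distinct single nodes, this is graphical domination with respect to $\sigma$, which Curto, Geneson and Morrison \cite{CGM} used to rule fixed point supports in and out.

\paragraph{gCTLNs.}
Following \cite{Curto}, the gCTLN with graph $G$ and parameters $0<\varepsilon_i<1$, $\delta_i>0$, $\theta>0$ is the system
\[
\frac{dx_i}{dt}=-x_i+\Big[\sum_{\ell=1}^n W_{i\ell}x_\ell+\theta\Big]_+,
\qquad
W_{i\ell}=\begin{cases}0&\text{if } \ell=i,\\ -1+\varepsilon_\ell&\text{if }\ell\to i,\\ -1-\delta_\ell&\text{otherwise,}\end{cases}
\]
where $[y]_+=\max\{y,0\}$. It is a CTLN if $\varepsilon_i$ and $\delta_i$ do not depend on $i$. The support of a fixed point $x$ is $\{i\mid x_i>0\}$, and $\FP(G)$ is the set of fixed point supports for the given parameters. An induced subgraph $G|_\tau$ inherits its parameters from $G$, and we abbreviate $G|_{[n]\setminus\{j\}}$ to $G-j$. The companion family of E-I TLNs is recalled in Section~\ref{sec:EI}.

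\paragraph{Collective domination theorems.}
The main theorem of Curto \cite{Curto} says that if $j$ is graphically dominated, then $\FP(G)=\FP(G-j)$ for all gCTLN and E-I TLN parameters. We weaken the hypothesis in two ways. We allow multisets, and we allow the comparison to depend on which nodes of some set $B$ are active.

\begin{definition}\label{def:collective}
Let $[n]=\tau\sqcup\omega$, with both parts nonempty. A set $B\subseteq[n]$ is a \emph{test set} for $\omega$ if for every $j\in\omega$ and every $S\subseteq B$ there are multisets $J,K$ such that
\begin{itemize}
\item[(i)] $K$ dominates $J$ on $S\cup([n]\setminus B)$,
\item[(ii)] $J\subseteq S\cup\{j\}$, and
\item[(iii)] if $S\subseteq\tau$, then $K\subseteq\tau$.
\end{itemize}
We call $\omega$ \emph{collectively dominated} if it has a test set. Its \emph{depth} is the least size of a test set. Its \emph{order} is the least $R$ such that, for some test set, all the multisets can be chosen of size at most $R$. We apply these terms to a node $j$ by taking $\omega=\{j\}$.
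\end{definition}

The nodes of depth $0$ are exactly the graphically dominated ones. Indeed, if $B=\emptyset$, then $J$ consists of copies of $j$, and \eqref{eq:count} says that $N[j]\subseteq N(k)$ for every $k\in K$.

For an example of positive depth, consider the graph with edges
\[
1\leftrightarrow2\leftrightarrow3\leftrightarrow4,\qquad 1\to5,\quad 4\to5,\quad 5\to2,\quad 5\to3 .
\]
It is domination free, but $B=\{1,4\}$ is a test set for node $5$. If $4\notin S$, take $J=\{5\}$ and $K=\{2\}$. If $1\notin S$, take $J=\{5\}$ and $K=\{3\}$. If $S=B$, take $J=\{1,4\}$ and $K=\{2,3\}$. In words, node $5$ can be active at a fixed point only if both $1$ and $4$ are, and these two are never active together.

\begin{theorem}\label{thm:main}
Let $G$ be a directed graph and let $[n]=\tau\sqcup\omega$, with both parts nonempty. The following are equivalent.
\begin{itemize}
\item[(a)] The set $\omega$ is collectively dominated.
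\item[(b)] $\FP(G)=\FP(G|_\tau)$ for all E-I TLN parameters.
\item[(c)] $\FP(G)=\FP(G|_\tau)$ for all gCTLN parameters.
\item[(d)] $\FP(G)=\FP(G|_\tau)$ for a dense set of gCTLN parameters.
\end{itemize}
When these hold, the fixed points of the network on $G$ are exactly those of the network on $G|_\tau$, extended by zero.
\end{theorem}

Curto's theorem is the implication from (a) to (b) and (c) for a single node of depth $0$. The converse shows that no deletion rule valid for all gCTLN parameters can go beyond collective domination. By (d), this remains true if degenerate parameters are ignored. The implication from (a) applies in particular to CTLNs, and we prove it for a class of nonlinear activation functions as well (Proposition~\ref{prop:suff}). The converse uses node-dependent parameters, and we do not claim it for CTLNs alone.

The same argument identifies all possible supports.

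\begin{corollary}\label{cor:supports}
A nonempty set $\sigma$ belongs to $\FP(G)$ for some choice of gCTLN parameters if and only if no multiset $J\subseteq\sigma$ is dominated on $\sigma$. Given $G$ and $\sigma$, this can be decided in polynomial time.
\end{corollary}

Exact results were previously known in two neighboring settings. For one given competitive, nondegenerate matrix $W$, the general domination of \cite{CGM} characterizes the supports, but it is a condition on $W$ and not on the graph. Curto, Langdon and Morrison \cite{CLM} instead let the off-diagonal entries of $W$ vary independently, subject to $G$. They characterized the graphs that never have a full-support fixed point and those whose supports do not depend on $W$, and they gave a sufficient condition for deleting nodes. Their family is larger than that of gCTLNs, and the answers are different: for instance, in their family the supports of a directed path on three nodes already depend on $W$.

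Curto also proved that repeated deletion of graphically dominated nodes ends in a unique graph $\tilG$. No such statement holds for the exact criterion (Example~\ref{ex:nonunique}). There is, however, an intermediate rule that retains uniqueness.

\begin{definition}\label{def:local}
Suppose $K$ dominates $J$ on $[n]$, and let $F$ be the set of nodes occurring in $J$ or $K$. We call $F$ an \emph{obstruction} if no node of $F$ receives edges from all the other nodes of $F$. A node $j$ is \emph{locally dominated} if for every $S\subseteq N(j)$ that contains no obstruction, there is a node $k$ with $S\cup\{j\}\subseteq N(k)$.
\end{definition}

\begin{theorem}\label{thm:unique}
Let $G$ be a directed graph on $n$ nodes with maximum in-degree $\Delta$.
\begin{itemize}
\item[(a)] Deleting locally dominated nodes one at a time, until none is left, always ends in the same induced subgraph $\hatG$. It can be computed in time $2^{O(\Delta)}n^{O(1)}$.
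\item[(b)] The graph $\hatG$ is an induced subgraph of $\tilG$, and $\FP(G)=\FP(\hatG)$ for all gCTLN and E-I TLN parameters.
\item[(c)] For every $n\ge25$ there is a graph with $\Delta=16$ for which $\tilG=G$, while $\hatG$ is a single node.
\end{itemize}
\end{theorem}

\paragraph{How complicated must the criterion be?}
Our last two results show that neither the test sets nor the multisets in Definition~\ref{def:collective} can be taken of bounded size, and that there is no equivalent polynomial-time criterion unless $\mathrm{P}=\mathrm{NP}$.

\begin{theorem}\label{thm:size}
In a graph on $n$ nodes, every collectively dominated set has order at most $(n+2)^{(n+2)/2}$, and for each fixed $r$ one can decide in polynomial time whether a given set has a test set of size at most $r$. On the other hand, for $n\ge12$ there are domination-free graphs on at most $n$ nodes that contain, respectively,
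\begin{itemize}
\item[(a)] a collectively dominated node of depth at least $\lfloor (n-2)/5\rfloor$;
\item[(b)] a collectively dominated node of order at least $n^{(1/12-o(1))n}$, as $n\to\infty$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:hard}
It is coNP-complete to decide whether a given node $j$ of a domination-free graph $G$ is collectively dominated. Moreover, it is NP-hard to distinguish between the following two cases:
\begin{itemize}
\item[(a)] $j$ is collectively dominated, and every gCTLN on $G$ has exactly one fixed point;
\item[(b)] every gCTLN on $G$ has a fixed point whose support contains $j$.
\end{itemize}
In particular, deciding whether $\FP(G)=\FP(G-j)$ is coNP-hard for each fixed choice of CTLN parameters.
\end{theorem}

Several ideas used here come from other fields. Turning linear programming duality into a condition on multisets is classical in the study of comparative probability \cite{KPS} and weighted voting \cite{TZ}. Test sets are analogous to the sets of strategies that Conitzer and Sandholm \cite{CS05} use to interpolate between strict dominance and absence from all Nash equilibria of a given game; their criterion is also coNP-complete. The use of clause nodes in the proof of Theorem~\ref{thm:hard} follows their reduction in \cite{CS08}. Theorem~\ref{thm:size}(b) relies on a theorem of Alon and V\~u \cite{AV}.

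All of our results concern fixed points, and we make no claim about other attractors. Some consequences of graphical domination for trajectories can be found in \cite{Lienkaemper}.

\paragraph{Roadmap.}
Section~\ref{sec:EI} puts gCTLNs and E-I TLNs in a common form and translates their fixed points into weightings of the graph. Section~\ref{sec:proofs} contains the proofs of the four theorems, in the order stated.

\section{E-I TLNs and other networks with global inhibition}\label{sec:EI}

The E-I TLN of \cite{Curto} has graph $G$, parameters $a_i>0$, $1<c_i<1+a_i$ and $\theta,\tau_I>0$, and equations
\[
\frac{dx_i}{dt}=-x_i+\Big[\sum_{\ell\to i}a_\ell x_\ell+c_ix_i-x_I+\theta\Big]_+,
\qquad
\tau_I\frac{dx_I}{dt}=-x_I+\Big[\sum_{\ell=1}^n c_\ell x_\ell\Big]_+ .
\]
At a fixed point we have $x_I=\sum_\ell c_\ell x_\ell$, so we record only the excitatory coordinates and their support.

\subsection{A common form for the fixed point equations}

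By a \emph{network with global inhibition} on $G$ we mean one whose fixed points are the solutions $x\in\RR^n_{\ge0}$ of
\begin{equation}\label{eq:general}
x_i=\varphi_i(y_i),\qquad y_i=\sum_{\ell\to i}a_\ell x_\ell+c_ix_i-H(x)\qquad(i\in[n]).
\end{equation}
Here $a_i,c_i>0$ and $H:\RR^n_{\ge0}\to\RR$ is an arbitrary function. Each $\varphi_i$ vanishes on $(-\infty,0]$ and satisfies
\begin{equation}\label{eq:sector}
(c_i-a_i)\,\varphi_i(y)<y<c_i\,\varphi_i(y)\qquad\text{for all }y>0 .
\end{equation}
In particular, $\varphi_i(y)>0$ for $y>0$. The network on $G|_\tau$ is obtained by setting $x_i=0$ for $i\notin\tau$ and keeping the equations indexed by $\tau$. We regard its fixed points as vectors in $\RR^n$, so that $y_j$ is also defined for $j\notin\tau$.

An E-I TLN has this form, with $\varphi_i(y)=[y]_+$ and $H(x)=\sum_\ell c_\ell x_\ell-\theta$. So does a gCTLN, with the same $\varphi_i$ and $H$ and with
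\begin{equation}\label{eq:map}
a_i=\varepsilon_i+\delta_i,\qquad c_i=1+\delta_i .
\end{equation}
Thus every gCTLN has the same fixed points as some E-I TLN, as shown in \cite{Curto}.

\subsection{From fixed points to weightings}

For $z\in\RR^n_{\ge0}$ and $A\subseteq[n]$, write $z(A)=\sum_{i\in A}z_i$.

\begin{lemma}\label{lem:weights}
Let $\tau\subseteq[n]$, and let $x$ be a fixed point, with support $\sigma$, of a network with global inhibition on $G|_\tau$. Put $z_i=a_ix_i$ and $v=H(x)$. Then
\[
z(N[i])>v\ \text{ for all } i\in\sigma,\qquad z(N(k))\le v\ \text{ for all } k\in\tau .
\]
Moreover, $y_j=z(N[j])-v$ for all $j\notin\sigma$.
\end{lemma}

\begin{proof}
For every node $i$ we have $y_i=z(N(i))+c_ix_i-v$, which gives the last claim. If $i\in\sigma$, then $y_i>0$, and \eqref{eq:sector} gives $c_ix_i-z_i<y_i<c_ix_i$. This says that $z(N(i))<v<z(N[i])$. If $k\in\tau\setminus\sigma$, then $y_k\le0$, so $z(N(k))\le v$.
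\end{proof}

\subsection{From weightings to fixed points}

The inequalities in Lemma~\ref{lem:weights} no longer involve the parameters. Conversely, any strict solution of them comes from a gCTLN.

\begin{lemma}\label{lem:realize}
Let $\emptyset\ne\sigma\subseteq\tau\subseteq[n]$, and let $L\subseteq[n]\setminus\tau$, possibly empty. Suppose some $z\in\RR^n_{\ge0}$ with support $\sigma$ satisfies
\begin{equation}\label{eq:strict}
z(N[i])>1\ \text{ for all } i\in\sigma\cup L,\qquad z(N(k))<1\ \text{ for all } k\in\tau .
\end{equation}
Then, for a nonempty open set of parameters, the gCTLN on $G|_\tau$ has a fixed point with support $\sigma$ at which $y_j>0$ for all $j\in L$.
\end{lemma}

\begin{proof}
Let $Z\subseteq\RR^\sigma_{>0}$ be the nonempty open set of solutions of \eqref{eq:strict}. Define $D:Z\to(0,1)^\sigma$ by
\[
D_i(z)=\frac{1-z(N(i))}{z_i}.
\]
Choose any $z\in Z$, any $\theta>0$, any $a\in(0,1)^n$, and any $d\in(0,1)^n$ with $d_i=D_i(z)$ for $i\in\sigma$. Set $\delta_i=a_id_i$, $\varepsilon_i=a_i(1-d_i)$ and $c_i=1+\delta_i$, in agreement with \eqref{eq:map}. Since $c_i/a_i>1$ and $z(\sigma)>1$, the number
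\[
\kappa=\theta\Big/\Big(\sum_{\ell}\frac{c_\ell z_\ell}{a_\ell}-1\Big)
\]
is positive. For $x_i=\kappa z_i/a_i$ we find $H(x)=\kappa$, and so
\[
y_i=x_i+\kappa\big(z(N(i))+d_iz_i-1\big)\qquad\text{for all } i\in[n].
\]
Hence $y_i=x_i>0$ on $\sigma$, while $y_i<0$ on $\tau\setminus\sigma$ and $y_i>0$ on $L$. This is the required fixed point.

It remains to see that these parameters fill an open set. The map $(a,d)\mapsto(\varepsilon,\delta)$ is a homeomorphism of $(0,1)^{2n}$ onto an open set, so it suffices to show that $D(Z)$ has an interior point. Let $A$ be the $\sigma\times\sigma$ matrix with $A_{i\ell}=1$ if $\ell\to i$, and $A_{i\ell}=0$ otherwise. The Jacobian matrix of $D$ is
\[
-\diag(z_i^{-2})\,\Big(\diag(z_i)\,A+\diag\big(1-z(N(i))\big)\Big).
\]
The determinant of the second factor is a polynomial in $z$ with value $1$ at $z=0$. It is therefore nonzero at some point of $Z$, and the inverse function theorem applies there.
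\end{proof}

We will also need one explicit family of fixed points, which is familiar for CTLNs \cite{CGM}. A \emph{target-free clique} is a nonempty set $\sigma$ whose nodes are pairwise joined in both directions and which is contained in no $N(k)$.

\begin{lemma}\label{lem:clique}
A target-free clique belongs to $\FP(G)$ for all gCTLN parameters.
\end{lemma}

\begin{proof}
Let $\kappa=\theta/(\sum_{i\in\sigma}\varepsilon_i^{-1}-|\sigma|+1)>0$. Put $x_i=\kappa/\varepsilon_i$ on $\sigma$ and $x_i=0$ elsewhere, so that $\theta-x(\sigma)+(|\sigma|-1)\kappa=0$. For $i\in\sigma$ we get $y_i=\theta-x(\sigma)+x_i+(|\sigma|-1)\kappa=x_i$. A node $k\notin\sigma$ receives at most $|\sigma|-1$ edges from $\sigma$, so $y_k\le\theta-x(\sigma)+(|\sigma|-1)\kappa=0$.
\end{proof}

\section{Proofs of the collective domination theorems}\label{sec:proofs}

\subsection{Duality between weightings and multisets}

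Suppose $z\in\RR^n_{\ge0}$, and $K$ dominates $J$ on a set containing the support of $z$. Multiplying \eqref{eq:count} by $z_i$ and summing over $i$ gives
\begin{equation}\label{eq:sum}
\sum_{j\in J}z(N[j])\;\le\;\sum_{k\in K}z(N(k)).
\end{equation}
The next lemma says that inequalities of this kind are the only obstacle to solving a system like \eqref{eq:strict}.

\begin{lemma}\label{lem:dual}
Let $\sigma,P,Q\subseteq[n]$ be nonempty. Exactly one of the following holds.
\begin{itemize}
\item[(1)] There are multisets $J\subseteq P$ and $K\subseteq Q$ such that $K$ dominates $J$ on $\sigma$.
\item[(2)] There is $z\in\RR^n_{\ge0}$ with support $\sigma$ such that $z(N[j])>1$ for all $j\in P$ and $z(N(k))<1$ for all $k\in Q$.
\end{itemize}
In case (1), one can take $|J|=|K|\le(n+2)^{(n+2)/2}$. Which case holds can be decided in polynomial time.
\end{lemma}

\begin{proof}
The two cases exclude each other by \eqref{eq:sum}. Let $z$, $\lambda$ and $\mu$ range over the probability vectors on $\sigma$, $P$ and $Q$, respectively, and put
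\[
f(z;\lambda,\mu)=\sum_{j\in P}\lambda_jz(N[j])-\sum_{k\in Q}\mu_kz(N(k)).
\]
By the minimax theorem, $\max_z\min_{\lambda,\mu}f=\min_{\lambda,\mu}\max_z f$.

If this value is positive, some $z$ has $\min_{j\in P}z(N[j])>\max_{k\in Q}z(N(k))\ge0$. A small perturbation makes $z$ positive on all of $\sigma$, and rescaling then gives (2).

Otherwise, some $\lambda,\mu$ satisfy
\begin{equation}\label{eq:LP}
\sum_{j:\,i\in N[j]}\lambda_j\;\le\sum_{k:\,i\in N(k)}\mu_k\qquad\text{for all } i\in\sigma .
\end{equation}
Add slack variables and the equations $\sum\lambda_j=\sum\mu_k=1$. This gives a feasible system of at most $n+2$ equations in nonnegative unknowns, with all coefficients and right-hand sides in $\{0,\pm1\}$. By Cramer's rule and Hadamard's inequality, the entries of a basic feasible solution have a common denominator $R\le(n+2)^{(n+2)/2}$. The multisets with multiplicities $R\lambda$ and $R\mu$ give (1). Conversely, (1) makes this system feasible, so linear programming decides between the two cases.
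\end{proof}

\subsection{Exactness of collective domination}

We begin with sufficiency, which holds for all the networks of Section~\ref{sec:EI}.

\begin{proposition}\label{prop:suff}
Suppose $\omega=[n]\setminus\tau$ is collectively dominated. Then every network with global inhibition on $G$ has the same fixed points as its restriction to $G|_\tau$.
\end{proposition}

\begin{proof}
Let $B$ be a test set. For any $\sigma\subseteq[n]$ and $j\in\omega$, Definition~\ref{def:collective} with $S=\sigma\cap B$ provides multisets $J,K$ such that
\begin{equation}\label{eq:use}
K\text{ dominates }J\text{ on }\sigma,\qquad J\subseteq\sigma\cup\{j\},\qquad K\subseteq\tau\ \text{ if }\sigma\subseteq\tau .
\end{equation}

First, let $x$ be a fixed point on $G$ with support $\sigma$, and suppose there is some $j\in\sigma\cap\omega$. Take $J,K$ from \eqref{eq:use}, so that $J\subseteq\sigma$. By Lemma~\ref{lem:weights}, applied to the whole graph, every term on the left of \eqref{eq:sum} exceeds $v$, and every term on the right is at most $v$. This is impossible, since $|J|=|K|$. Hence $x$ vanishes on $\omega$ and is a fixed point on $G|_\tau$.

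Next, let $x$ be a fixed point on $G|_\tau$ with support $\sigma$, and suppose $y_j>0$ for some $j\in\omega$. Then $z(N[j])>v$ by Lemma~\ref{lem:weights}. Now \eqref{eq:use} gives $J\subseteq\sigma\cup\{j\}$ and $K\subseteq\tau$, and the same lemma again contradicts \eqref{eq:sum}. Hence $y_j\le0$ for all $j\in\omega$, and $x$ is a fixed point on $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:suff} shows that (a) implies (b) and the final assertion. By \eqref{eq:map}, (b) implies (c), and clearly (c) implies (d). We show that if (d) holds, then $B=[n]$ is a test set.

Suppose it is not. Then there are $j\in\omega$ and $\sigma\subseteq[n]$ such that no multisets satisfy Definition~\ref{def:collective} for $S=\sigma$. The set $\sigma$ is nonempty, because for $S=\emptyset$ we could take $J=\{j\}$ and $K=\{k\}$ with any $k\in\tau$.

\emph{Case 1: $\sigma\not\subseteq\tau$.} Condition (iii) is vacuous, so alternative (1) of Lemma~\ref{lem:dual} fails for $P=\sigma$ and $Q=[n]$. Thus alternative (2) holds. By Lemma~\ref{lem:realize}, applied to the whole graph with $L=\emptyset$, we have $\sigma\in\FP(G)$ on a nonempty open set of parameters. But $\sigma\notin\FP(G|_\tau)$, which contradicts (d).

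\emph{Case 2: $\sigma\subseteq\tau$.} Now alternative (2) of Lemma~\ref{lem:dual} holds for $P=\sigma\cup\{j\}$ and $Q=\tau$. By Lemma~\ref{lem:realize} with $L=\{j\}$, there is a nonempty open set of parameters for which $G|_\tau$ has a fixed point $x$ with support $\sigma$ and $y_j>0$. Let $W_\sigma$ be the principal submatrix of $W$ on $\sigma$. The polynomial $\det(I-W_\sigma)$ in $(\varepsilon,\delta)$ is not identically zero, since it equals $1$ when all $\varepsilon_i=1$ and all $\delta_i=-1$. Shrink the open set so that this determinant does not vanish on it. Any fixed point on $G$ with support $\sigma$ solves $(I-W_\sigma)x_\sigma=\theta\mathbf 1$, and so must equal $x$. But $x$ is not a fixed point on $G$, because $y_j>0=x_j$. Therefore $\sigma\in\FP(G|_\tau)\setminus\FP(G)$ on a nonempty open set, which again contradicts (d).
\end{proof}

Note that the proof also shows that if $\omega$ has any test set, then $[n]$ is one.

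\begin{proof}[Proof of Corollary~\ref{cor:supports}]
Apply Lemma~\ref{lem:dual} with $P=\sigma$ and $Q=[n]$. In case (1), Lemma~\ref{lem:weights} and \eqref{eq:sum} exclude $\sigma$ for all parameters. In case (2), Lemma~\ref{lem:realize} realizes it.
\end{proof}

\subsection{Uniqueness of the reduced graph $\hatG$}

We first place local domination between the other two notions.

\begin{lemma}\label{lem:between}
A graphically dominated node is locally dominated, and a locally dominated node is collectively dominated.
\end{lemma}

\begin{proof}
If $N[j]\subseteq N(k)$, then the same $k$ serves for every $S$ in Definition~\ref{def:local}.

Now let $j$ be locally dominated. Taking $S=\emptyset$ shows that $j$ has an outgoing edge, so $\tau=[n]\setminus\{j\}$ is nonempty. We claim that $B=N(j)$ is a test set. If $S\subseteq B$ contains an obstruction, use the multisets that define it; both lie in $S\subseteq\tau$. Otherwise, choose $k$ with $S\cup\{j\}\subseteq N(k)$. Then $k\ne j$, and $\{k\}$ dominates $\{j\}$ on $S\cup([n]\setminus B)$, because this set meets $N[j]$ exactly in $S\cup\{j\}$.
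\end{proof}

As in \cite{Curto}, uniqueness follows once we know that a removable node stays removable when another one is deleted. The condition on edges in the definition of an obstruction is there for this step.

\begin{lemma}\label{lem:persist}
If $j\ne k$ are both locally dominated in $G$, then $j$ is locally dominated in $G-k$.
\end{lemma}

\begin{proof}
Let $S\subseteq N(j)\setminus\{k\}$ contain no obstruction of $G-k$. An obstruction of $G$ that avoids $k$ is also one of $G-k$, so $S$ contains no obstruction of $G$. Hence $S\cup\{j\}\subseteq N(\ell)$ for some node $\ell$. If $\ell\ne k$, we are done.

Suppose $\ell=k$. An obstruction of $G$ inside $S\cup\{j\}$ would have to contain $j$, and $j$ would receive edges from all its other nodes. So there is no such obstruction. Since $k$ is locally dominated and $S\cup\{j\}\subseteq N(k)$, some node $\ell'$ satisfies $S\cup\{j,k\}\subseteq N(\ell')$. As $G$ has no loops, $\ell'\ne k$.
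\end{proof}

The following graphs will be used for both Theorem~\ref{thm:unique}(c) and Theorem~\ref{thm:hard}. Take disjoint sets $F_1,\dots,F_m$, each inducing a bidirectional path $f_1\leftrightarrow f_2\leftrightarrow f_3\leftrightarrow f_4$. Join any two nodes of different paths in both directions, and let $V=\bigcup_i F_i$. Let $\mathcal C$ be a nonempty family of proper subsets of $V$, each meeting at least two of the paths. Add nodes $k_C$ for $C\in\mathcal C$, and nodes $t_1,\dots,t_b$ with $b\ge1$, where
\[
N(k_C)=V\setminus C,\qquad N(t_1)=\{k_C\mid C\in\mathcal C\},\qquad N(t_{i+1})=\{t_i\}.
\]
There are no other edges. Call this graph $\Gamma(m,\mathcal C,b)$.

\begin{lemma}\label{lem:gamma}
The graph $\Gamma(m,\mathcal C,b)$ is domination free. In each path, $\{f_2,f_3\}$ dominates $\{f_1,f_4\}$ on the whole graph, and the four nodes form an obstruction. After $V$ is deleted, graphical domination reduces the graph to the single node $t_b$.
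\end{lemma}

\begin{proof}
A node can be graphically dominated only along a one-way edge leaving it. For $i\in V$, such an edge ends at some $k_C$. The set $C$ contains a node from a path other than that of $i$, and this node lies in $N(i)\setminus N(k_C)$. Every other node except the sink $t_b$ has a nonempty in-neighborhood, disjoint from that of its unique out-neighbor. So the graph is domination free.

Within a path, $N[f_1]$ and $N[f_4]$ contribute $\{f_1,f_2\}$ and $\{f_3,f_4\}$, while $N(f_2)$ and $N(f_3)$ contribute $\{f_1,f_3\}$ and $\{f_2,f_4\}$. Outside the path, all four nodes have the same in-neighbors. Thus \eqref{eq:count} holds with equality everywhere. No node of the path receives edges from the other three.

Once $V$ is deleted, each $k_C$ is dominated by $t_1$. After these nodes are deleted, $t_1,\dots,t_{b-1}$ become dominated in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
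(a) We use induction on $n$. If no node is locally dominated, there is nothing to prove. Otherwise, consider two maximal deletion sequences, beginning with $j$ and $k$. By induction, they end in $\widehat{G-j}$ and $\widehat{G-k}$. If $j\ne k$, Lemma~\ref{lem:persist} shows that both $G-j$ and $G-k$ can be reduced to $G-j-k$. Hence the two sequences end in the same graph.

To decide whether a nonempty set $F$ is an obstruction, we check the condition on edges and solve one linear program. It asks for $\lambda,\mu\in\RR^F_{\ge0}$ with $\sum\lambda_i=\sum\mu_i$ and $\lambda_i+\mu_i\ge1$ for all $i\in F$, satisfying \eqref{eq:LP} with $\sigma=[n]$. A rational solution can be scaled to give multisets. Each node requires examining only the subsets of its in-neighborhood, and there are fewer than $n$ deletions. This gives the stated running time.

(b) By Lemma~\ref{lem:between}, a deletion sequence leading to $\tilG$ can be continued to one leading to $\hatG$. By the same lemma and Theorem~\ref{thm:main}, no step changes the fixed points.

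(c) Take $\Gamma(2,\mathcal C,n-24)$, where $\mathcal C$ consists of the $16$ pairs $\{f,g\}$ with $f\in F_1$ and $g\in F_2$. This graph has $n$ nodes and $\Delta=16$, and it is domination free. Let $j\in F_1$, and let $S\subseteq N(j)$ contain no obstruction. Since $F_2$ is an obstruction, $S$ misses some $g\in F_2$. Also, $N[j]$ misses some $f\in F_1$. Hence $S\cup\{j\}\subseteq N(k_{\{f,g\}})$. By symmetry, every node of $V$ is locally dominated. By Lemma~\ref{lem:persist}, all of them can be deleted in succession, and Lemma~\ref{lem:gamma} completes the reduction.
\end{proof}

\begin{example}\label{ex:nonunique}
Reduction by the exact criterion need not be unique, even up to isomorphism. Let $G$ have seven nodes, with
\begin{gather*}
N(1)=\{2\},\quad N(2)=\{1,6,7\},\quad N(3)=\{4\},\quad N(4)=\{3,6,7\},\\
N(5)=\{2,4,6\},\quad N(6)=N(7)=\{1,3\}.
\end{gather*}
Let $\{j,j'\}=\{6,7\}$. Then $B=\{1,3\}$ is a test set for $j$: take $(J,K)=(\{j\},\{2\})$ if $3\notin S$, take $(\{j\},\{4\})$ if $1\notin S$, and take $(\{1,3\},\{5,j'\})$ if $S=B$. So either $6$ or $7$ can be deleted.

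The sets $\{1,2\}$, $\{3,4\}$ and $\{5\}$ are target-free cliques, so nodes $1,\dots,5$ must be kept. We also cannot delete both $6$ and $7$. Indeed, Lemma~\ref{lem:realize} with $z_1=z_3=0.8$ and $z_2=z_4=0.4$ shows that $\{1,2,3,4\}\in\FP(G|_{[5]})$ for some parameters. By Corollary~\ref{cor:supports}, this set is never in $\FP(G)$, because $\{5,6\}$ dominates $\{1,3\}$. Thus $G-6$ and $G-7$ are both irreducible, and they have different numbers of edges.
\end{example}

\subsection{Bounds on depth and order}

For the lower bounds, we encode a linear dependence in a graph.

\begin{lemma}\label{lem:matrix}
Let $M$ be a matrix with entries in $\{0,\pm1\}$, with $r\ge2$ rows and with column set $X$. Suppose that every row sums to zero, and that the left kernel of $M$ is spanned by a vector $\pi$ of positive integers with greatest common divisor $1$. Then there is a domination-free graph on $4r+|X|+2$ nodes with a collectively dominated node of depth at least $r$ and order at least $\sum_\alpha\pi_\alpha$.
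\end{lemma}

\begin{proof}
For each row $\alpha$, let $X_\alpha^\pm=\{w\in X\mid M_{\alpha w}=\pm1\}$. The hypothesis on the kernel excludes zero rows, so $|X_\alpha^+|=|X_\alpha^-|\ge1$. The nodes of the graph are the columns $w\in X$, two nodes $s$ and $j$, and four nodes $p_\alpha,q_\alpha,g_\alpha,h_\alpha$ for each row. The in-neighborhoods are
\begin{align*}
N(w)&=\{s\}, & N(s)&=X, \\
N(p_\alpha)&=X_\alpha^+, & N(g_\alpha)&=X_\alpha^-\cup\{p_\alpha\}, & N(q_\alpha)&=\{p_\alpha\},\\
N(j)&=\{q_1,\dots,q_r\}, & N(h_\alpha)&=N[j]\setminus\{q_\alpha\}.
\end{align*}

\emph{The graph is domination free.} The nodes $g_\alpha$ and $h_\alpha$ are sinks, and all edges at $s$ are bidirectional. No out-neighbor of $w$ receives an edge from $s$. No out-neighbor of $p_\alpha$ receives an edge from $X_\alpha^+$. No out-neighbor of $q_\alpha$ receives an edge from $p_\alpha$. Finally, the out-neighbors of $j$ are the $h_\alpha$, and $h_\alpha$ receives no edge from $q_\alpha$.

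\emph{The node $j$ is collectively dominated.} Let $B$ consist of all the $p_\alpha$ and $q_\alpha$, and let $S\subseteq B$. If some $q_\alpha\notin S$, take $J=\{j\}$ and $K=\{h_\alpha\}$. If $S$ contains $q_1,\dots,q_r$ but some $p_\alpha\notin S$, take $J=\{q_\alpha\}$ and $K=\{h_\beta\}$ with $\beta\ne\alpha$. If $S=B$, let $J$ contain $\pi_\alpha$ copies of each $p_\alpha$, and let $K$ contain $\pi_\alpha$ copies of each $g_\alpha$. In this last case \eqref{eq:count} holds with equality, because $\pi^TM=0$.

\emph{Lower bounds.} Let $\eta=1/((2r+2)|X|)$, and define
\[
z_w=2\eta,\qquad z_s=1-\eta,\qquad z_{p_\alpha}=1-2\eta|X_\alpha^+|,\qquad z_{q_\alpha}=z_j=\frac{2}{2r+1},
\]
with $z_{g_\alpha}=z_{h_\alpha}=0$. Let $\sigma$ be the support of $z$. Using $2\eta|X|=1/(r+1)<2/(2r+1)$, we read off from the list of in-neighborhoods that
\begin{itemize}
\item $z(N[i])\ge1$ for all $i\in\sigma$, with equality exactly at the nodes $p_\alpha$;
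\item $z(N(k))\le1$ for all nodes $k$, with equality exactly at the nodes $g_\alpha$.
\end{itemize}
Now let $B$ be any test set for $j$, and let $J,K$ be any multisets that satisfy Definition~\ref{def:collective} for $S=\sigma\cap B$. Then $J\subseteq\sigma$, and \eqref{eq:sum} gives
\[
|J|\le\sum_{i\in J}z(N[i])\le\sum_{k\in K}z(N(k))\le|K|=|J|.
\]
So equality holds throughout. Thus $J$ consists of nodes $p_\alpha$, say with multiplicities $\lambda_\alpha$, and $K$ consists of nodes $g_\alpha$, say with multiplicities $\mu_\alpha$. Moreover, \eqref{eq:count} is an equality at every node of $\sigma$. At the nodes $p_\alpha$ this gives $\lambda=\mu$, and at the nodes of $X$ it then gives $\lambda^TM=0$. Hence $\lambda$ is a positive integer multiple of $\pi$. It follows that $|J|\ge\sum_\alpha\pi_\alpha$, and that every $p_\alpha$ occurs in $J$ and so belongs to $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
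Fix $B$, $S$ and $j$ in Definition~\ref{def:collective}. If $S\cup([n]\setminus B)$ is empty, single nodes suffice for $J$ and $K$. Otherwise, their existence is an instance of alternative (1) of Lemma~\ref{lem:dual}. This gives the upper bound on the order. It also gives the algorithm, since there are polynomially many triples $(B,S,j)$ with $|B|\le r$.

For (a), apply Lemma~\ref{lem:matrix} to the $r\times r$ matrix with rows $e_\alpha-e_{\alpha+1}$, where indices are taken mod $r$ and $r=\lfloor(n-2)/5\rfloor$. Its left kernel is spanned by the all-ones vector, and the graph has $5r+2\le n$ nodes.

For (b), we use the following theorem of Alon and V\~u \cite{AV}: the largest possible absolute value $\chi$ of an entry of $E^{-1}$, over all invertible $m\times m$ matrices $E$ with entries in $\{0,1\}$, is $m^{(1/2+o(1))m}$. Choose $E$ attaining $\chi$, say in row $i$ of $E^{-1}$, and append the row $e_i^T$ to $E$. The left kernel of the resulting matrix is spanned by $u=(e_i^TE^{-1},-1)$. Delete the rows where $u$ is zero, and negate the rows where $u$ is negative. This leaves a matrix $E'$ with $r$ rows, $2\le r\le m+1$, whose left kernel is spanned by a positive vector having $1$ and $\chi$ among its entries.

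The block matrix $M=(E'\mid -E')$ has the same left kernel, and its rows sum to zero. Its primitive positive integer kernel vector has an entry of size at least $\chi$. Lemma~\ref{lem:matrix} now gives a graph on at most $6m+6$ nodes with a collectively dominated node of order at least $\chi$. Taking $m=\lfloor(n-6)/6\rfloor$ proves (b).
\end{proof}

\subsection{Complexity of node removal}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A node is collectively dominated exactly when $[n]$ is a test set for it. If it is not, then a set $S$ for which Definition~\ref{def:collective} fails is a certificate, and Lemma~\ref{lem:dual} checks it in polynomial time. So the problem is in coNP.

For hardness, take an instance of 3-SAT with at least one clause and with three distinct variables in each clause. Add one variable that occurs in no clause, and let $m$ be the total number of variables. Form $G=\Gamma(m,\mathcal C,1)$, labeling the path of the variable $u$ as
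\[
u\leftrightarrow u'\leftrightarrow\bar u'\leftrightarrow\bar u ,
\]
and taking $\mathcal C$ to be the family of clauses, viewed as sets of literal nodes. Let $j$ be the positive literal of the added variable. By Lemma~\ref{lem:gamma}, $G$ is domination free.

Suppose the formula is unsatisfiable. Let $B$ be the set of all $2m$ literal nodes, and let $S\subseteq B$ and $i\in V$. If $S$ is disjoint from some clause $C$, then $\{k_C\}$ dominates $\{i\}$ on $S\cup([n]\setminus B)$, because this set avoids $C$ and $N[i]\subseteq V$. Otherwise $S$ meets every clause, so it contains two complementary literals $u,\bar u$. Then $\{u',\bar u'\}$ dominates $\{u,\bar u\}$ by Lemma~\ref{lem:gamma}.

In neither case does $K$ contain $j$, so $B$ is a test set for $j$. Furthermore, $K$ meets $V$ only when $S$ does, so $B$ is also a test set for $V$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:gamma}, every gCTLN on $G$ has the same fixed points as the single node $t_1$, and hence exactly one. This is case (a).

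Now suppose the formula is satisfiable, and choose a satisfying assignment in which $j$ is true. Let $\sigma$ consist of the true literals and their primed neighbors within their own paths. This is a clique. Any other node of $V$ receives no edge from the true literal in its own path. Each $k_C$ receives no edge from a true literal of $C$, and $t_1$ receives no edge from $\sigma$. So $\sigma$ is target-free, and Lemma~\ref{lem:clique} puts us in case (b).

Finally, for every choice of parameters, $\FP(G)=\FP(G-j)$ holds in case (a) and fails in case (b). In particular, $j$ is not collectively dominated in case (b). This proves all three assertions.
\end{proof}

\end{document}
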